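# The Dosage of Memorization: When Fitting the Noise Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayat et al. (2024) observed that a model fitting noisy labels exactly can generalize well, ignore the signal, or oscillate wildly, depending on the size of irrelevant, example-specific features in its input. We determine this dependence up to constant factors for minimum-norm ReLU networks of any fixed depth. Given $n$ examples and $d\ge Cn$ such features of total variance $s$, the worst-case clipped squared error over univariate targets with slope of bounded variation has order
$$\min\Big\{1,\ \sqrt{\frac sn}+\frac1{n\,s^{1/3}}+\frac nd\Big\}.$$
At $s\asymp n^{-3/5}$ and large $d$, a network that memorizes every label attains the minimax rate $n^{-4/5}$, which kernel ridge regression cannot attain with any fixed kernel or penalty. The reason is that the label noise crosses each layer along a single direction, and keeping that channel efficient limits how much the network can bend.

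## 1 Introduction

The mechanical computers carried by aircraft in the 1940s are said to have worked better in flight than on the bench. Engine vibration kept their gears from sticking, and engineers learned to supply it on purpose (Pohlmann, 2005). The shaking carried no information, and its value depended on the dose. Too little left the gears stuck, while too much would blur the reading.

Bayat et al. (2024, Section 5) report a similar effect in learning. They append Gaussian coordinates to a scalar input and train until the noisy labels are fitted. Without these coordinates, the model contorts itself to pass through the data. With large ones, it fits the labels while learning little of the target. In between, it learns the target and stores the label noise separately. They call the three outcomes *ugly*, *bad* and *good* memorization.

Their evidence is one experiment at three noise levels, which leaves both the boundaries and the value of the good regime undetermined. For linear models, appended noise acts as a ridge penalty (Kobak et al., 2020). A ReLU network has no such reduction, since the same neurons can carry signal and noise. We therefore ask: *How does the error of a network that memorizes every label depend on the dose of example-specific features, and how small can it be?*

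Our contributions are:

- *The full risk curve.* We prove matching upper and lower bounds at every dose, with no logarithmic gap. The exponents do not depend on depth, and the constants do not depend on width.
- *Optimality of good memorization.* At the best dose, interpolation is within a constant factor of the best possible estimator.
- *A mechanism.* Memorization occupies one direction in each layer, and it imposes a weighted total-variation bound on the slope of the learned function.

## 2 The Risk of a Network That Memorizes Every Label

**Problem Setup and Preliminaries.** Continuous functions on $[0,1]$ are extended by constants to $\mathbb R$. We write $N(\phi)=|\phi''|(\mathbb R)$ for the total variation of the slope of $\phi$, and take targets in
$$\mathcal F=\{f:N(f)\le B\}.$$
This class allows kinks as well as smooth bends. The following setup specifies the regression task of Bayat et al.

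**Setup 2.1 (Regression with example-specific features).** For $i=1,\dots,n$, let
$$x_i=\frac{i-1/2}{n},\qquad \epsilon_i\sim\mathcal N(0,\sigma^2I_d),\qquad y_i=f(x_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1),$$
with all random variables independent. The *dose* is $s=\sigma^2d$. A network of depth $L\ge2$ computes
$$u_1=wx+V\epsilon+b_1,\qquad z_l=(u_l)_+,\qquad u_{l+1}=W_{l+1}z_l+b_{l+1},\qquad g(x,\epsilon)=u_L\in\mathbb R.$$
The first hidden layer has at least $n+1$ units, and the others have any positive widths. Put $W_1=[w\ V]$. A *minimum-norm interpolant* minimizes $\sum_l\|W_l\|_F^2$ subject to $g(x_i,\epsilon_i)=y_i$ for all $i$.

This is the usual idealization of ERM with vanishing weight decay and unpenalized biases. We test on a uniform $x\in[0,1]$ with a fresh $\epsilon$:
$$R(g)=\mathbb E_{x,\epsilon}\min\{(g(x,\epsilon)-f(x))^2,\,1\}.$$

**Illustrative Scenarios.** A heuristic count of costs suggests three regimes. Measure the cost of a network by $\prod_l\|W_l\|_F$.

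1. ***Representing the target*** costs at most $B$.
2. ***Memorizing the labels through $\epsilon$*** costs about $\sqrt{n/s}$.
3. ***Memorizing the labels through $x$*** costs about $n^2$.

One expects good memorization when the second cost lies between the other two. Turning this into a sharp rate is harder. Since $w$ and $V$ add in quadrature, core weights of size $\|V\|_F^{1/2}$ raise the cost by only a constant. The norm alone therefore leaves room for a very rough function of $x$.

**Theoretical Analysis.** Define
$$\psi=\min\Big\{1,\ \sqrt{\frac sn}+\frac1{n\,s^{1/3}}\Big\},\qquad \nu=\frac nd,$$
with $\psi=1$ when $s=0$. All proofs are in the appendices.

**Theorem 2.2.** *There are $c,C,C_0>0$, depending only on $L$ and $B$, such that the following hold for all $n\ge C_0$, $d\ge C_0n$ and $\sigma\ge0$.*

1. ***Upper bound:*** *For each $f\in\mathcal F$, with probability at least $1-C/n$, every minimum-norm interpolant satisfies $R(g)\le C(\psi+\nu)$. If $s\ge1/n$, this also holds for the unclipped squared error.*
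2. ***Matching lower bound:*** *Every measurable choice of minimum-norm interpolant satisfies $\sup_{f\in\mathcal F}\mathbb E R(g)\ge c(\psi+\nu)$.*
3. ***Small doses hurt every target:*** *If $s\le c\,n^{-3/5}$, this lower bound holds for each $f\in\mathcal F$.*

*In particular, $\sup_{f\in\mathcal F}\mathbb E R(g)\asymp\psi+\nu$.*

## 3 Where the Noise Is Stored

Let $h(x)=g(x,0)$ be the function learned from the core feature. We measure its roughness by
$$T(h)=\int_{[0,1]}\omega\,d|h''|,\qquad \omega(t)=\sqrt{\min\{t,1-t\}}.$$
Rescale the layers, without changing $g$, so that $\|W_l\|_F=1$ for $l\ge2$.

**Theorem 3.1.** *Let $\sigma>0$. On the event of Theorem 2.2(1), every minimum-norm interpolant admits unit vectors $q_1,\dots,q_{L-1}$ and a vector $v\in\mathbb R^d$ with these properties.*

1. ***One direction per layer:*** *For every hidden layer $l$,*
$$\frac1n\sum_i\big\|z_l(x_i,\epsilon_i)-z_l(x_i,0)-\xi_iq_l\big\|^2\le C(\psi+\nu).$$
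2. ***Limited curvature:*** $T(h)\le C(\psi+\nu)\sqrt{n/s}$.
3. ***Erasure by a rank-one edit:*** *Replacing $V$ by $V-q_1v^\top$ gives a network $g^\flat$ with*
$$\frac1n\sum_i\big(g^\flat(x_i,\epsilon_i)-f(x_i)\big)^2\le C(\psi+\nu).$$

**Interpretation.** In the good regime, almost all of the norm is spent on carrying $\xi_i$ to the output, so a minimizer must carry it almost without loss. To bend $h$, some neuron must switch off on an interval of $x$. On that interval its output can only increase, so it fails to carry about half of the noise values. Bending therefore costs memorization efficiency. At the best dose this forces $T(h)=O(1)$, although the network's cost is of order $n^{4/5}$.

## 4 Locating the Good, the Bad, and the Ugly

We compare with two classical benchmarks (see Donoho and Johnstone, 1998). Appendix C verifies them for our clipped loss.

**Proposition 4.1.** *Every estimator has $\sup_{\mathcal F}\mathbb ER\gtrsim n^{-4/5}$. Every estimator that is affine in the labels has $\sup_{\mathcal F}\mathbb ER\gtrsim n^{-3/4}$.*

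**The Good: $n^{-3}\ll s\ll n$.** Within the range of Theorem 2.2, the worst-case risk vanishes exactly when $s$ lies in this window and $d\gg n$. It has the minimax order $n^{-4/5}$ exactly when
$$s\asymp n^{-3/5}\qquad\text{and}\qquad d\gtrsim n^{9/5}.$$
The network then beats, by a power of $n$, kernel regression with any kernel, ridge penalty or stopping time chosen independently of the labels. This includes the neural tangent kernel.

**The Bad: $s\gtrsim n$.** Above the best dose, fine details of the target are cheaper to memorize than to learn, and the risk grows like $\sqrt{s/n}$. When $s\gg n$, the function $h$ is nearly constant for every target: its Lipschitz constant is $O(\sqrt{n/s})$ by (3) and (4) below.

**The Ugly: $s\lesssim n^{-3}$.** Below the best dose, label noise leaks into $h$. The resulting error $s^{-1/3}/n$ is that of fitting $s^{-1/3}$ free parameters. It reaches constant order at $s\asymp n^{-3}$, even for $f=0$. The ugly regime thus extends beyond the case $\sigma=0$ in which it was observed.

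## 5 Related Work

**Benign Overfitting in Linear Models.** Weak input directions can absorb label noise (Bartlett et al., 2020), and appending them imitates ridge regression (Kobak et al., 2020). Donhauser et al. (2022), Barzilai and Shamir (2026) and Adamczak et al. (2026) treat non-Euclidean norms, still for linear predictors. Our comparison network, a target plus an interpolant of the residuals, is a standard device in this literature (Koehler et al., 2021). Its cost has the form of the square-root lasso (Belloni et al., 2011).

**Interpolation at Optimal Rates.** Belkin et al. (2019) obtain minimax rates with singular local averaging. Haas et al. (2023) obtain them up to logarithms with spiky kernels, and transfer the construction to wide networks by changing the activation. These estimators are linear in the labels, so they cannot be optimal on $\mathcal F$.

**Interpolating Networks.** Savarese et al. (2019) relate the weight norm to the variation of the slope. Closest to our setting, Joshi et al. (2023) show that shallow univariate interpolants, without example-specific features, overfit in a tempered or catastrophic way. Frei et al. (2022) and Kornowski et al. (2023) prove benign overfitting in high-dimensional classification with linear and constant targets, respectively. Yang and Zhou (2023) ask whether minimum-norm networks can be minimax optimal. Their question concerns unaugmented inputs, and Theorem 2.2 answers its analogue with example-specific features. We know of no earlier result giving a nonparametric minimax rate, or the order of the risk across all three regimes, for minimum-norm ReLU interpolants. Our small-dose lower bound refines the principle that overfitting with controlled roughness forces error (Rakhlin and Zhai, 2019; Haas et al., 2023).

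**Regularization and Low Rank.** Explicit total-variation penalties attain the rate $n^{-4/5}$ (Mammen and van de Geer, 1997). Weighted total-variation bounds also arise from the stability of gradient descent (Mulayoff et al., 2021), and Qiao et al. (2024) use them to obtain rates for shallow networks that do not interpolate. Low-rank layers were studied by Ji and Telgarsky (2019) and Timor et al. (2023). In our setting, both effects are consequences of memorizing noise.

## 6 Conclusion

The three kinds of memorization lie on a single risk curve whose minimum is the minimax rate. Example-specific features give label noise a cheap route through the network, and preserving that route regularizes what the network learns. Our results concern global minimizers with free biases and a scalar core feature on a grid. Whether gradient descent follows the same curve, and what replaces it for multivariate core features, remain open.

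## Appendix A: Proofs of the Upper Bounds

**Notation.** Implicit constants depend only on $L$ and $B$. We choose $C_0$ last, so $n$ is large and $\nu$ is small. Put $\mu=\sqrt{s/n}$, and note that $\psi\ge n^{-4/5}$.

For vectors, or functions restricted to the grid, write $\langle a,b\rangle_n=\frac1n\sum a_ib_i$, $\|a\|_{n,p}=(\frac1n\sum|a_i|^p)^{1/p}$ and $\|a\|_n=\|a\|_{n,2}$. For a matrix with $n$ columns, $\|A\|_n^2=\|A\|_F^2/n$. The *cell* of $x_i$ is $[(i-1)/n,i/n]$.

Let $X=\sigma G$ have columns $\epsilon_i$, where $G$ is standard Gaussian. Define
$$I+M=(G^\top G/d)^{-1},\qquad Q(A)=\tfrac1n\operatorname{tr}\big(A(I+M)A^\top\big),$$
reading vectors as rows. If $\sigma>0$ and the rows of $U$ lie in the span of the $\epsilon_i$, then
$$\mu^2\|U\|_F^2=Q(UX),\qquad \mathbb E_\epsilon\|U\epsilon\|^2=\nu\,Q(UX).\tag{1}$$

We work on the following events, which hold with probability $1-O(1/n)$.

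- **(E1)** $\|M\|_{\rm op}\le8\sqrt\nu\le\frac12$ and $\frac12\le\|\xi\|_n\le2$.
- **(E2)** For each interval $I\subset[0,1]$ and each sign, $\frac1n\#\{i:x_i\in I,\ \pm\xi_i\ge1\}\ge\frac{|I|}{10}-\frac{C\log n}n$.

For (E1), the singular values of $G$ lie within $2\sqrt n$ of $\sqrt d$ with probability at least $1-2e^{-n/2}$ (Vershynin, 2012, Corollary 5.35). For (E2), apply Hoeffding's inequality to every run of at least $C\log n$ consecutive indices.

### A.1 Comparison Networks

By homogeneity and the AM–GM inequality, a minimum-norm interpolant also minimizes $P=\prod_l\|W_l\|_F$. With the scaling of Section 3, $P^2=\|w\|^2+\|V\|_F^2$. The rows of $V$ lie in the span of the $\epsilon_i$, since projecting them onto it would otherwise reduce $P$.

**Lemma A.1.** *For every $\phi$ with $N(\phi)<\infty$,*
$$\mu P\le\mu N(\phi)+Q(y-\phi)^{1/2}.\tag{2}$$
*If $\phi(x_i)=y_i$ for all $i$, then $P\le N(\phi)$.*

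*Proof.* The linear interpolant of $\phi$ on the grid, held constant outside $[x_1,x_n]$, is $\phi(x_1)+\sum_ic_i(x-x_i)_+$. Its slopes are averages of $\phi'$ over consecutive intervals, so $\sum|c_i|\le N(\phi)$.

If $\sigma>0$, add one unit computing the least-norm linear form $p^\top\epsilon$ with $p^\top\epsilon_i=y_i-\phi(x_i)$. A large bias, subtracted afterwards, keeps it active on the training set. Balancing each unit's incoming and outgoing weights gives cost $\sum|c_i|+\|p\|$. Each further layer passes the result through one always-active unit of weight one. Now (1) gives (2), which is trivial when $\sigma=0$. For the last claim, omit the extra unit. ∎

This also shows feasibility. The minimum is attained because, for bounded weights, the biases can be taken bounded layer by layer. Indeed, a unit active on all training inputs, or on none, can be shifted until it reaches zero at one of them, with compensation in the next layer.

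Put $\Gamma=\mu^2P^2-Q(\xi)$. Apply the lemma to the constant $f(0)$, to $f$, and to $f$ plus the linear interpolant of $\xi$. This gives
$$\mu P\lesssim1,\qquad \Gamma\le C\min\{\mu,1\},\qquad P\lesssim n^2.\tag{3}$$

### A.2 Structure of the Hidden Layers

Let $\Delta=h-f$ and $e=y-h=\xi-\Delta$. Let $A_l$ and $Z_l$ have columns $u_l(x_i,\epsilon_i)-u_l(x_i,0)$ and $z_l(x_i,\epsilon_i)-z_l(x_i,0)$. Then
$$A_1=VX,\qquad A_{l+1}=W_{l+1}Z_l,\qquad A_L=e^\top.$$
Define
$$D=\|A_1\|_n^2-\|e\|_n^2,\qquad S=\mu^2\|w\|^2+D+\|\Delta\|_n^2.$$
The quantity $D\ge0$ is the energy lost between the first layer and the output.

**Lemma A.2.** *For each $l<L$ there is a unit vector $q_l$, with $|q_{lj}|$ equal to the norm of column $j$ of $W_{l+1}$, such that*
$$\|A_l-q_le^\top\|_n^2+\|Z_l-q_le^\top\|_n^2\lesssim D.$$
*The same holds with $\xi$ in place of $e$ and $S$ in place of $D$.*

*Proof.* Each entry of $Z_l$ lies between zero and the corresponding entry of $A_l$. Also $\|W_{l+1}\|_{\rm op}\le1$. Expanding squares gives
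$$\|A_l-Z_l\|_n^2\le\|A_l\|_n^2-\|Z_l\|_n^2,\qquad \|Z_l-W_{l+1}^\top A_{l+1}\|_n^2\le\|Z_l\|_n^2-\|A_{l+1}\|_n^2.$$
The right sides sum over $l$ to $D$. Set $\beta=W_{l+1}^\top\cdots W_L^\top$. By the triangle and Cauchy–Schwarz inequalities, both $A_l$ and $Z_l$ are within $\sqrt{2LD}$ of $\beta e^\top$.

Let $c_j$ be the column norms of $W_{l+1}$, and let $\zeta_j$ be the $\|\cdot\|_n$-norms of the rows of $Z_l$. We have $\|c\|=1$ and $\|e\|_n\le\|A_{l+1}\|_n\le\sum c_j\zeta_j$. Hence
$$\sum_j(\zeta_j-\|e\|_nc_j)^2\le\|Z_l\|_n^2-\|e\|_n^2\le D.$$
The previous paragraph gives $\sum_j(\zeta_j-\|e\|_n|\beta_j|)^2\le2LD$. Choose $q_{lj}=\pm c_j$ with the sign of $\beta_j$. Then $\|(q_l-\beta)e^\top\|_n\le\sqrt D+\sqrt{2LD}$, which proves the first claim. The second follows from $e-\xi=-\Delta$. ∎

### A.3 The Cost of Bending

For a continuous piecewise linear $u$, let $\ell(u)$ be the length of the longest subinterval of $[0,1]$ on which $u<0$.

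**Lemma A.3.** $N(u_+)\le N(u)$ *and* $T(u_+)\le T(u)+\sqrt{\ell(u)}\,N(u)$.

*Proof.* Both $N$ and $T$ are lower semicontinuous under uniform convergence. By considering $u+t$ as $t\downarrow0$, we may assume that $u$ is nonzero at its breakpoints and at $0$ and $1$.

Let $U$ be a component of $\{u<0\}$ in $\mathbb R$. Passing to $u_+$ deletes the curvature mass $|u''|(U)$ and creates mass $|u'|$ at each finite endpoint of $U$. The slope is nonpositive at the left end of $U$ and nonnegative at the right end, being zero at $\pm\infty$. So the created mass is at most the deleted mass. Both lie in $\overline U\cap[0,1]$, where $\omega$ varies by at most $\sqrt{\ell(u)}$. Sum over $U$. ∎

Write $N_l$ and $T_l$ for the vectors with entries $N(u_{lj}(\cdot,0))$ and $T(u_{lj}(\cdot,0))$. For $l\ge2$, the entrywise absolute value of $W_l$ has operator norm at most one. Thus, whatever the biases,
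$$\|N_l\|\le\|N_1\|=2\|w\|\quad\text{for all }l,\qquad \operatorname{Lip}(h)\le\|w\|.\tag{4}$$

**Lemma A.4.** $\mu T(h)\lesssim S+\frac{\log n}{n}$.

*Proof.* Fix $l$ and put $\ell_j=\ell(u_{lj}(\cdot,0))$. On an interval where this unit is negative, $(Z_l)_{ji}\ge0$. At each grid point of the interval with $q_{lj}\xi_i\le-|q_{lj}|$, we therefore have $|(Z_l)_{ji}-q_{lj}\xi_i|\ge|q_{lj}|$. By (E2) and Lemma A.2,
$$\sum_jq_{lj}^2\ell_j\lesssim S+\frac{\log n}n.$$
Since $|q_{lj}|$ is the norm of column $j$ of $W_{l+1}$, Lemma A.3, (4) and Cauchy–Schwarz give
$$\|T_{l+1}\|\le\|T_l\|+\sum_j|q_{lj}|\sqrt{\ell_j}\,N_{lj}\le\|T_l\|+C\|w\|\sqrt{S+\tfrac{\log n}n}.$$
Conclude using $T_1=0$, $T_L=T(h)$ and $\mu\|w\|\le\sqrt S$. ∎

### A.4 Correlation with the Label Noise

The weight $\omega$ vanishes at the endpoints, but slowly enough to leave the usual rate intact. We show this by soft thresholding (Donoho and Johnstone, 1998) in a discrete version of the basis of Alpert (1993).

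**Lemma A.5.** *Fix $k,J\ge1$. With probability at least $1-e^{-c\sqrt k}-e^{-k/J}$, every $\phi$ with $N(\phi)<\infty$ satisfies*
$$|\langle\xi,\phi\rangle_n|\le C\sqrt{\frac kn}\left(\sqrt J\,\|\phi\|_{n,4/3}+\frac{\|\phi\|_n+k^{-2}T(\phi)}{\sqrt J}\right),$$
*where $c$ and $C$ are absolute.*

*Proof.* Repeatedly split the grid into two consecutive blocks whose sizes differ by at most one, stopping at size at most two. Identify a block with the union $I$ of its cells. Blocks at level $r$ have $|I|\asymp2^{-r}$, and they cover $[0,1]$ at every level where a split occurs.

For each split block, consider the grid functions supported on it that are affine on each half and orthogonal to all affine functions. Choose an orthonormal basis of this space, which has dimension at most two. Together with the global affine functions, these vectors $\chi$ give an orthonormal basis for $\langle\cdot,\cdot\rangle_n$. The coefficients $\gamma_\chi=\sqrt n\langle\xi,\chi\rangle_n$ are independent standard Gaussians.

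*Coarse levels.* Let $\Pi$ project onto the affine functions and the levels with $2^r<Jk$. It performs affine least squares on blocks of $\gtrsim n/(Jk)$ points. Leverages on $m$ equispaced points are at most $4/m$, so $\Pi_{ii}\lesssim Jk/n$ and $\mathbb E\|\Pi\xi\|_{n,4}\lesssim\sqrt{Jk/n}$.

Since $\|a\|_{n,4}^2\le\|a\|_\infty\|a\|_n$, the map $\xi\mapsto\|\Pi\xi\|_{n,4}$ has Lipschitz constant $O((Jk)^{1/4}n^{-1/2})$. Gaussian concentration gives $\|\Pi\xi\|_{n,4}\lesssim\sqrt{Jk/n}$ with probability at least $1-e^{-c\sqrt k}$. Hölder's inequality yields the first term.

*Fine levels, above threshold.* When $2^r\ge Jk$, put $\omega_I=\max_I\omega$ and $\theta_I=\omega_I2^r/k$. The $m$-th block from the nearer endpoint has $\omega_I^2\gtrsim m2^{-r}$. Using $\mathbb E(|\gamma|-\theta)_+^2\le e^{-\theta^2/2}$,
$$\mathbb E\sum_\chi(|\gamma_\chi|-\theta_I)_+^2\lesssim\sum_{2^r\ge Jk}\ \sum_{m\ge1}e^{-cm2^r/k^2}\lesssim\sum_{2^r\ge Jk}\frac{k^2}{2^r}\lesssim\frac kJ.$$
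The square root of the random sum is 1-Lipschitz in $\gamma$, so it is $O(\sqrt{k/J})$ with probability at least $1-e^{-k/J}$. Cauchy–Schwarz yields the term in $\|\phi\|_n$.

*Fine levels, below threshold.* Write $\phi(x)=\phi(0)+\int(x-t)_+\,d\phi''(t)$. A vector $\chi$ belonging to $I$ is orthogonal to $(x-t)_+$ unless $t$ is interior to $I$. For such $t$, let $\rho=\operatorname{dist}(t,\partial I)$.

The hinges $(x-t)_+$ and $(t-x)_+$ have the same inner product with $\chi$. One of them has empirical norm at most $\rho^{3/2}$ on $I$, because midpoint sums underestimate integrals of convex functions. Concavity of $\omega^2$ gives $\rho/|I|\le\omega(t)^2/\omega_I^2$. Therefore
$$|\langle\chi,\phi\rangle_n|\le\frac{|I|^{3/2}}{\omega_I}\int_{\operatorname{int}I}\omega\,d|\phi''|.$$
The coefficients clipped at $\pm\theta_I$ thus contribute at most
$$n^{-1/2}\sum_\chi\theta_I|\langle\chi,\phi\rangle_n|\lesssim\frac{T(\phi)}{k\sqrt n}\sum_{2^r\ge Jk}2^{-r/2}\lesssim\frac{T(\phi)}{k^{3/2}\sqrt{nJ}}.\qquad∎$$

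### A.5 Closing the Argument (Theorems 2.2(1) and 3.1)

**Error on the grid.** We have
$$\mu^2P^2=\mu^2\|w\|^2+Q(A_1),\qquad \|A_1\|_n^2=D+\|\xi\|_n^2-2\langle\xi,\Delta\rangle_n+\|\Delta\|_n^2.$$
By Lemma A.2, $A_1$ is within $O(\sqrt S)$ of $q_1\xi^\top$. So the terms involving $M$ in $Q(A_1)$ and $Q(\xi)$ differ by $O(\sqrt\nu(\sqrt S+S))$, which is at most $S/2+C\nu$. It follows that
$$S/2\le\Gamma+2\langle\xi,\Delta\rangle_n+C\nu.\tag{5}$$

Cauchy–Schwarz gives $S\lesssim\Gamma_++1$. If $s>0$, also apply Lemma A.5 with $J=1$ and $k=\max\{n^{1/5},Ks^{-1/3}\}$. Then $n^{-1/2}k^{-3/2}\le\min\{n^{-4/5},K^{-3/2}\mu\}$. Since $T(\Delta)\le B+T(h)$, Lemma A.4 gives
$$|\langle\xi,\Delta\rangle_n|\lesssim\sqrt{kS/n}+n^{-4/5}+K^{-3/2}S.$$
For a large constant $K$, the last term is absorbed in (5). Using Lemma A.4 once more, and then (3),
$$S+\mu T(h)\ \lesssim\ \Gamma_++\nu+\min\Big\{1,\ n^{-4/5}+\frac1{ns^{1/3}}\Big\}\ \lesssim\ \psi+\nu.\tag{6}$$

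**Proof of Theorem 3.1.** Parts 1 and 2 follow from (6) and Lemma A.2. Let $v$ be the least-norm solution of $v^\top X=e^\top$. The output is 1-Lipschitz in $u_1$, so the training predictions of $g^\flat$ are within $\|A_1-q_1e^\top\|_n\lesssim\sqrt S$ of $h$. Since $\|\Delta\|_n\le\sqrt S$, part 3 follows. ∎

**Proof of Theorem 2.2(1).** By (3), for every $x$,
$$\mathbb E_\epsilon(g(x,\epsilon)-h(x))^2\le\sigma^2\|V\|_F^2\le\nu\mu^2P^2\lesssim\nu.$$
As $\min\{|a-b|,1\}$ is a metric, this implies
$$\big|\sqrt{R(g)}-\sqrt{R(h)}\big|\lesssim\sqrt\nu.\tag{7}$$
We may assume $\psi<1$, so that
$$n^2\mu=(ns^{1/3})^{3/2}\ge\psi^{-3/2}.\tag{8}$$
On $[x_i,x_{i+1}]$,
$$|\Delta|\le\max\{|\Delta(x_i)|,|\Delta(x_{i+1})|\}+\tfrac1n|\Delta''|\big((x_i,x_{i+1})\big).$$
For intervals contained in $[\psi,1-\psi]$, use $\min\{(a+b)^2,1\}\le2a^2+2b$. Elsewhere, bound the loss by one. By (6) and (8),
$$R(h)\lesssim\|\Delta\|_n^2+\frac{B+T(h)}{n^2\sqrt\psi}+\psi\lesssim\psi+\nu.$$

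Finally, if $s\ge1/n$ then $\mu\ge1/n$, and (4) gives
$$\|\Delta\|_{L^2[0,1]}\le\|\Delta\|_n+\frac{\|w\|+B}n\lesssim\sqrt S+\frac1n.$$
Together with the bound preceding (7), this proves the unclipped statement. ∎

## Appendix B: Proofs of the Lower Bounds

For an integer $m\le n/4$, let $\Lambda_1,\dots,\Lambda_m$ be the symmetric tents of height one on the intervals $[(j-1)/m,j/m]$. They are orthogonal, with $N(\Lambda_j)=8m$ and $\frac1{16m}\le\|\Lambda_j\|_n^2\le\frac2m$. We also use
$$|\phi(x+t)+\phi(x-t)-2\phi(x)|\le t\,|\phi''|\big((x-t,x+t)\big).\tag{9}$$

**Lemma B.1.** *Suppose $|\phi(x_i)|\ge a>0$ at $\rho n$ or more grid points, and $T(\phi)\le Kn^2a$. If $n\ge8/\rho$, then $|\phi|\ge a/2$ on a subset of $[0,1]$ of measure at least $c(\rho,K)>0$.*

*Proof.* Discard the at most $\rho n/4+2$ cells not contained in $[\rho/8,1-\rho/8]$. For a suitable $K'=K'(\rho,K)\ge2$, at most $\rho n/4$ other cells have $|\phi''|$-mass above $K'na$ in their interior. Discard these too. At least $\rho n/4$ of the given points remain. At each of them, (9) shows that $\max_\pm|\phi(x_i\pm t)|\ge a/2$ for all $0<t<1/(K'n)$. ∎

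Sections B.1–B.3 assume $\nu\le c_1\psi$ for a sufficiently small constant $c_1$. By (7), a bound $R(h)\gtrsim\psi$ then suffices. Section B.4 treats $\nu>c_1\psi$.

### B.1 Small Doses

Fix any $f\in\mathcal F$. Put $k=\lfloor\min\{n/4,c_0s^{-1/3}\}\rfloor$, where $c_0$ is a small constant. Suppose $s\le c_2n^{-3/5}$, with $c_2$ small enough that $k\ge n^{1/5}$. Once $c_0$ is fixed, $k/n\asymp\psi$.

Let $\pi$ be the least-squares fit to $\xi$ by $k$ tents. Since $n\|\pi\|_n^2$ is chi-squared with $k$ degrees of freedom, it lies in $[k/2,2k]$ with probability $1-O(1/n)$. Then
$$N(f+\pi)\lesssim B+k^2\|\pi\|_n\lesssim\frac{k^{5/2}}{\sqrt n},\qquad \mu N(f+\pi)\le Cc_0^{3/2}\frac kn,$$
with $C$ independent of $c_0$. Also $Q(\xi-\pi)=Q(\xi)-\|\pi\|_n^2+O(\sqrt\nu\,\|\pi\|_n)$. Applying (2) to $f+\pi$ gives
$$\Gamma\le-\frac k{2n}+Cc_0^{3/2}\frac kn+C\sqrt{\frac{\nu k}n}.$$
Choose $c_0$, and then $c_1$, small. By (5), $\langle\xi,\Delta\rangle_n\ge k/(8n)$.

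Next we claim
$$\|\Delta\|_n\lesssim\sqrt{k/n},\qquad T(\Delta)\lesssim k^2\sqrt{k/n}.$$
The first bound is (6). If $c_0s^{-1/3}\le n/4$, the second follows from (6) and $\mu\asymp n^{-1/2}k^{-3/2}$. Otherwise $k\asymp n$, and (3) and (4) give $T(h)\le2P\lesssim n^2$.

Lemma A.5 with a large constant $J$ now forces $\|\Delta\|_{n,4/3}\gtrsim\sqrt{k/n}$. If $\rho$ is the fraction of grid points with $|\Delta|\ge a$, Hölder's inequality gives
$$\|\Delta\|_{n,4/3}\le a+\rho^{1/4}\|\Delta\|_n.$$
Taking $a$ to be a small multiple of $\sqrt{k/n}$ gives $\rho\gtrsim1$. Lemma B.1 yields $R(h)\gtrsim k/n\asymp\psi$.

### B.2 Large Doses

Suppose $s\ge C_2n^{-3/5}$, with $C_2$ large, and put $\bar\mu=\min\{\mu,1\}\asymp\psi$. For a large constant $K$, take
$$m=\lceil K\bar\mu^{-1/4}\rceil,\qquad a=\frac B{8m^2},\qquad f=a\sum_{j=1}^m\Lambda_j\in\mathcal F.$$
With probability at least $1-1/n$, we have $\langle\xi,f\rangle_n\le a\sqrt{2\log n/n}$. Then (2) with $\phi=0$ gives
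$$\Gamma\le Q(\xi+f)-Q(\xi)\le C\big(a^2+\nu+\tfrac{\log n}n\big).$$
The first inequality in (6) implies $T(h)\le C(K^{-4}+c_1+C_2^{-1/2})$. Choose the constants so that $T(h)\le B/128$.

At least $m/4$ tent supports lie in $[1/4,3/4]$, where $\omega\ge1/2$. Hence at least $m/8$ of them have $|h''|$-mass at most $B/(8m)$ in their interior. Take $x$ in the middle third of such a support, and $t=1/(3m)$. The second difference in (9) has magnitude at least $2a/3$ for $f$ and at most $a/3$ for $h$. So $|\Delta|\ge a/12$ at one of $x-t$, $x$, $x+t$.

It follows that $|\Delta|\ge a/12$ on a set of measure at least $1/24$. Thus $R(h)\gtrsim a^2\asymp\psi$.

### B.3 Intermediate Doses

If $c_2n^{-3/5}\le s\le C_2n^{-3/5}$, then $\psi\asymp n^{-4/5}$. The first part of Proposition 4.1 applies directly to $g$.

### B.4 Fresh Features at Test Time

Fix any $f\in\mathcal F$ and suppose $\nu>c_1\psi$. For large $C_0$ this forces $\psi<1$, so $\sigma>0$. By (6) and (8),
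$$S\lesssim\nu,\qquad \|w\|\le\sqrt S/\mu\lesssim n^2\sqrt\nu.$$

Let $F(x,p)$ be the network's output when $u_1=wx+b_1+p$. It is 1-Lipschitz in $p$, and $N(F(\cdot,p))\le2\|w\|$ by (4). With $q=q_1$ and $v$ as in Section A.5, set $\tilde g(x,\epsilon)=F(x,(v^\top\epsilon)q)$. By (1) and Lemma A.2,
$$\mathbb E_\epsilon(g-\tilde g)^2\le\nu\,Q(A_1-qe^\top)\lesssim\nu^2,\qquad \operatorname{Var}(v^\top\epsilon)=\nu\,Q(e)\asymp\nu.\tag{10}$$

Let $a_i$ be column $i$ of $A_1$, so that $\|a_i\|\ge|e_i|$. By (E2), Lemma A.2 and Markov's inequality, at least $n/20$ indices satisfy
$$e_i\ge\tfrac12,\qquad \|a_i\|^2-e_i^2\le C\nu,\qquad \|a_i-e_iq\|^2\le C\nu.$$
Fix such an index and $t\in[3\sqrt\nu,4\sqrt\nu]$, and put $\theta=t/e_i\le1$. Since $F(x_i,a_i)=h(x_i)+e_i$,
$$F(x_i,tq)-h(x_i)\ge e_i-(1-\theta)\|a_i\|-\theta\|a_i-e_iq\|\ge t-C\nu.$$
For $t'\in[0,\sqrt\nu]$, we have $F(x_i,t'q)-h(x_i)\le\sqrt\nu$. Thus $F(\cdot,tq)-F(\cdot,t'q)\ge\sqrt\nu$ at $n/20$ or more grid points. This difference has $T\le4\|w\|\lesssim n^2\sqrt\nu$. By Lemma B.1, its magnitude is at least $\sqrt\nu/2$ on a set of constant measure.

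By (10), two independent copies of $v^\top\epsilon$ fall in the ranges of $t$ and $t'$ with constant probability. The triangle inequality therefore gives $R(\tilde g)\gtrsim\nu$. Using (10) again,
$$\sqrt{R(g)}\ge c\sqrt\nu-C\nu\gtrsim\sqrt\nu.$$

The four cases prove Theorem 2.2(2). Sections B.1 and B.4 hold for each target, which proves Theorem 2.2(3). ∎

## Appendix C: Proof of Proposition 4.1

**Arbitrary estimators.** We use Assouad's argument. Take $m=\lceil n^{1/5}\rceil$, $a=\min\{B,1\}/(8m^2)$, and $f_\theta=a\sum_j\theta_j\Lambda_j$ for $\theta\in\{0,1\}^m$. Two targets differing only in $\theta_j$ give data laws with Kullback–Leibler divergence at most $a^2n/m\le1/64$, and hence total variation at most $1/2$.

For any predictor, the losses against these two targets, integrated over the support of $\Lambda_j$, sum to at least $a^2/(6m)$. Their expectations under the respective laws therefore sum to at least $a^2/(12m)$. Averaging over $\theta$ and summing over $j$ gives risk at least $a^2/24\asymp n^{-4/5}$.

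**Affine estimators.** Write the prediction as $\alpha_0+\alpha^\top y$, where the coefficients may depend on all training and test inputs. Given the coefficients, the error is Gaussian with some bias $b$ and variance $\|\alpha\|^2$. Its expected clipped square is $\gtrsim\min\{1,b^2+\|\alpha\|^2\}$.

Take $m=\lceil n^{1/4}\rceil$ and $a=B/(8m)$. If $\|\alpha\|^2>m/(32n)$ with probability at least $1/4$, the risk is $\gtrsim m/n$.

Otherwise, for some $j$, with probability at least $1/(4m)$ we have both $\|\alpha\|^2\le m/(32n)$ and $\Lambda_j(x)\ge1/2$. On this event $|\sum_i\alpha_i\Lambda_j(x_i)|\le1/4$, so one of the targets $\pm a\Lambda_j\in\mathcal F$ has $|b|\ge a/4$. The average risk over these two targets is then $\gtrsim a^2/m$. Both lower bounds have order $n^{-3/4}$. ∎
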